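# A Sharp Threshold for Sampling Without Knowing the Clusters under the Network Compatibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso recovers a clustered graph signal from $m$ noiseless labels if the labeled nodes satisfy the network compatibility condition of Mara and Jung with a flow parameter $L>1$. Which nodes to label depends on the unknown clusters. We study the cost of not knowing them, in the worst case over connected graphs with at most $N$ nodes. Labels are noiseless, and the goal is a small expected fraction of wrong signal values. The cost changes abruptly at $L=3$. For fixed $L>1$ and $8\le m\le N/2$, the best learning method, adaptive or not, needs $\Theta(m\log(N/m))$ labels if $L<3$ and $\Theta(m)$ labels if $L\ge3$. The same threshold governs the network Lasso itself when its sampling set is drawn in advance. For $1<L<3$ it needs $N^{\Omega(1)}$ labels already for $m=8$, however it is tuned. For $L\ge 3$, a suitable random sampling set suffices whose size depends only on $m$ and the target error. The lower bounds hold on unweighted graphs. The upper bounds concern the number of labels and not the running time.

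## I. Introduction

We study semi-supervised learning on a data graph, whose nodes are data points and whose weighted edges express similarity. The labels form a graph signal which is constant on each of a few clusters. Labels are expensive, so only a small sampling set of nodes can be observed. The network Lasso [3] fills in the remaining labels by penalizing total variation.

Mara and Jung [1] introduced the network compatibility condition (NCC) to explain when this works. The NCC asks that the sampled nodes can drive, through every edge between two clusters, a flow of $L$ times its weight. For $L>1$ it guarantees exact recovery from noiseless labels [1], [2]. They derive from it the strategy of sampling near the cluster boundaries. However, these boundaries are part of what has to be learned.

In this paper, we ask how far this guarantee can be freed from knowledge of the clusters. Suppose we only know that *some* $m$ nodes satisfy the NCC. Is there a number of labels, depending on $m$ but not on the size of the graph, which recovers most of the signal? For $L>1$ and noiseless labels, we show that the answer is yes exactly when $L\ge3$. Below this threshold, in the worst case, every method loses a logarithmic factor and the network Lasso with a sampling set drawn in advance loses a polynomial factor. In particular, the factor $2$ used in the flow condition of [4] lies below the threshold.

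The closest works are [1], [2], [4], [5], which analyze a sampling set that is already compatible with the true partition. A comparison with information-theoretic lower bounds is proposed in [5]. Kleinberg [6] showed that cuts with at most $k$ edges have VC dimension $O(k)$, which was applied to semi-supervised learning in [7]. Guarantees for choosing labels without knowing the clusters are given in [8]–[11]. They involve the weight or the size of the cluster boundary. Neither is bounded in terms of $m$, since two sampled nodes can satisfy the NCC for arbitrarily many boundary edges. To our knowledge, neither the lower bounds nor the graph-independent upper bounds below were known.

**Outline.** Section II sets up the learning problem. Section III recalls the NCC and states the two main results. Section IV constructs the data graphs which give the lower bounds. Section V proves the upper bounds.

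## II. Problem Formulation

A data graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ is finite, undirected and connected, with positive edge weights $W_e$. Its largest weighted degree is $d_{\max}$. We write $W(\cdot)$ for the total weight of a set of edges, and $W(S,T)$ for the weight between disjoint node sets $S,T$. The edges with exactly one end in $S$ form $\partial S$. The cut function $w(S):=W(\partial S)$ is submodular:
$$w(S\cap T)+w(S\cup T)\le w(S)+w(T).$$
We identify a node set $X$ with its indicator signal $X[\cdot]$ and denote symmetric difference by $\triangle$.

### A. Learning Graph Signals

A graph signal $x$ assigns a real value $x[i]$ to each node. Given noiseless labels on a sampling set $\mathcal U$ and a parameter $\lambda>0$, the network Lasso of [1] is
$$\hat x\in\arg\min_{\tilde x}\ \sum_{i\in\mathcal U}|\tilde x[i]-x[i]|+\lambda\|\tilde x\|_{\rm TV},\qquad \|\tilde x\|_{\rm TV}:=\sum_{\{i,j\}\in\mathcal E}W_{i,j}\,|\tilde x[i]-\tilde x[j]|.\tag{1}$$

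We also consider general *learning methods*. These know the graph, may choose nodes adaptively and at random, and may compute any estimate from the labels they read. The error of an estimate is
$$\operatorname{err}(\hat x,x):=|\{i:\hat x[i]\ne x[i]\}|\,/\,|\mathcal V|.$$
Some error must be allowed. If one unknown leaf of a star forms its own cluster, then this leaf and the center satisfy the NCC for every $L$, but finding the leaf takes $\Omega(|\mathcal V|)$ labels.

## III. A Threshold for the Network Compatibility Condition

Let $\mathcal F$ be a partition of $\mathcal V$ into clusters. An edge between different clusters is a *boundary edge*.

**Definition 1** ([1], [2]). A nonempty set $\mathcal M\subseteq\mathcal V$ and a partition $\mathcal F$ satisfy the NCC with parameters $K,L$ if, for every orientation of the boundary edges, there is a flow such that

- each boundary edge $e$ carries $LW_e$ in the given direction,
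- each other edge $e$ carries at most $W_e$, in either direction,
- the net inflow is zero outside $\mathcal M$ and at most $K$ in absolute value on $\mathcal M$.

As in [2], the capacity constraints apply only inside clusters. Let $\mathcal X(\mathcal G,m,L)$ consist of the signals which are constant on the clusters of a partition that satisfies the NCC with parameter $L$, for some $K$ and some $\mathcal M$ with $|\mathcal M|\le m$. We leave $K$ free because, for noiseless labels, it only enters the choice $\lambda=1/K$ in [1].

Let $n^*(m,L,N)$ be the least $n$ with the following property: every data graph with at most $N$ nodes admits a learning method which reads at most $n$ labels and has expected error at most $1/100$ on every $x\in\mathcal X(\mathcal G,m,L)$. The method may depend on $m$ and $L$. Our first result determines the order of this number.

**Theorem 2.** *Fix $L>1$. For $8\le m\le N/2$, with constants depending only on $L$,*
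$$n^*(m,L,N)=\begin{cases}\Theta\big(m\log(N/m)\big)&\text{if }L<3,\\ \Theta(m)&\text{if }L\ge3.\end{cases}$$
*The lower bounds hold for unit weights and $\{0,1\}$-valued signals. The upper bounds are attained with independent uniformly random nodes. For $L\ge3$, a sample of $n$ such nodes allows expected error at most $880\,m/n$ on every data graph.*

The estimator behind Theorem 2 is not the network Lasso. For the network Lasso, the jump at $L=3$ is much larger.

**Theorem 3.** *In both parts, $\hat x$ ranges over the solutions of (1).*

*(a) Let $1<L<3$. There is $c>0$ such that, for all large $N$, some data graph with unit weights and at most $N$ nodes has the following property. For every distribution of sampling sets $\mathcal U$ of size at most $N^c$, some $\{0,1\}$-valued $x\in\mathcal X(\mathcal G,8,L)$ with two connected clusters satisfies*
$$\mathbb E_{\mathcal U}\ \inf_{\lambda>0}\ \min_{\hat x}\ \operatorname{err}(\hat x,x)\ge 1/64 .$$

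*(b) For all $m\ge1$ and $\varepsilon>0$ there is $n_0(m,\varepsilon)$ with the following property. Every data graph has a distribution of sampling sets $\mathcal U$ of size at most $n_0(m,\varepsilon)$ such that, for all $L\ge3$, $x\in\mathcal X(\mathcal G,m,L)$ and $0<\lambda<1/d_{\max}$,*
$$\mathbb E_{\mathcal U}\ \max_{\hat x}\ \operatorname{err}(\hat x,x)\le\varepsilon .$$

The value $3$ comes from nodes with four equally weighted neighbours, at most one of which lies in another cluster. Such a node has three units of capacity for one unit of boundary. If $L<3$, some capacity is left to support a further layer of such nodes, and many layers can encode many bits. If $L\ge3$, nothing is left, and we show that no other graph structure can make up for this.

The proofs use a cut form of the NCC, which is a relative of Bilu–Linial stability [12]. We say that a nonempty set $\mathcal M$ *resolves* $X\subseteq\mathcal V$ *with parameter* $L$ if
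$$W(\partial S\cap\partial X)\le \frac{w(S)}{L+1}\quad\text{for every }S\subseteq\mathcal V\setminus\mathcal M\text{ on which }X[\cdot]\text{ is constant.}\tag{2}$$
This property is preserved when $L$ is decreased.

**Lemma 4.** *Let $L\ge1$. Then $\mathcal M$ and $\mathcal F$ satisfy the NCC with $L$ and some $K$ if and only if*
$$L\,W(S,\mathcal V\setminus C)\le W(S,C\setminus S)\quad\text{for all }C\in\mathcal F,\ S\subseteq C\setminus\mathcal M.\tag{3}$$
*In that case $|\mathcal F|\le|\mathcal M|$, and $\mathcal M$ resolves every union of clusters with parameter $L$. For $\mathcal F=\{X,\mathcal V\setminus X\}$, conditions (2) and (3) coincide.*

*Proof.* Assume the NCC and orient the edges of $\partial C$ into $C$. The flow entering $S$ through them must leave towards $C\setminus S$, which gives (3).

Conversely, any orientation creates net supplies $b[i]$ at the nodes $i\in C$, with $|b[i]|\le L\,W(\{i\},\mathcal V\setminus C)$. By Gale's feasibility theorem [13], they can be balanced inside $C$, with free demands on $\mathcal M\cap C$, provided that $|\sum_{i\in S}b[i]|\le W(S,C\setminus S)$ for all $S\subseteq C\setminus\mathcal M$. This follows from (3), and $K=L\,W(\mathcal E)$ bounds the demands.

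Taking $S=C$ and using connectivity shows that every cluster meets $\mathcal M$. For a union of clusters, (2) follows by summing (3) over the sets $S\cap C$. The last claim is a rearrangement. ∎

## IV. Synthetic Data Graphs and Lower Bounds

Fix $1<L<3$ and an integer $d\ge3$. Put $r=2^d$ and $\Omega=\{1,\dots,r\}$. We build a graph in which the locations of eight samples select an index $\omega\in\Omega$, and large parts of the graph display the $d$ binary digits of $\omega-1$.

### A. Trees of Votes

A function $f:\Omega\to\{0,1\}$ is a *vote* of $f_1,\dots,f_4$ if, at every $\omega$, at most one of the four differs from $f$. The *basic functions* are the indicators of the singletons $\{j\}$, of the segments $[1,j]$ with $0\le j\le r$, and of their complements. The last step of the next proof adapts the near-unanimity interpolation of Baker and Pixley [14].

**Lemma 5.** *The indicator of every nonempty $T\subseteq\Omega$ is computed by a tree of votes of depth at most $5d$ whose leaves are basic functions.*

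*Proof.* In each vote below, the four inputs differ from the output on pairwise disjoint sets.

For $i\le k<j$, the interval $[i,j]$ is a vote of $[i,k]$, $[k+1,j]$, $[i,r]$ and $[1,j]$. Repeated halving gives every interval in depth at most $d$. Complementing all functions in a tree gives the complement of every interval in the same depth.

A pair $\{i,j\}$ with $j>i+1$ is a vote of $\{i\}$, $\{j\}$, $[i,j]$ and $\Omega\setminus[i+1,j-1]$. Hence all sets with one or two elements have depth at most $d+1$.

If $|T|\ge3$, split $T$ into $T_1,T_2,T_3$, each of size at least $\lfloor|T|/3\rfloor\ge|T|/5$. Then $T$ is a vote of $T\setminus T_1$, $T\setminus T_2$, $T\setminus T_3$ and $\Omega$. The total depth is at most $d+1+\log_{5/4}r\le5d$. ∎

### B. The Data Graph

We first define a graph $\mathcal G_0$ with integer weights, in which each node carries a function on $\Omega$. Let $s=\lceil 2L/(3-L)\rceil$ and $a_t=(s+2)^t$. The weight $\Lambda$ is fixed below.

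1. Two nodes $z_0,z_1$ carry the constants $0$ and $1$.
2. One path runs from $z_0$ through nodes carrying $[1,1],\dots,[1,r-1]$ to $z_1$. A second runs from $z_1$ through nodes carrying the complements to $z_0$. The $j$-th edge of each path has weight $j\Lambda$.
3. For each $j\in\Omega$, a node carrying $\{j\}$ is joined to $z_0$ with weight $\Lambda$ and to $z_1$ with weight $1$. A node carrying $\Omega\setminus\{j\}$ is joined to $z_1$ with weight $\Lambda$ and to $z_0$ with weight $1$.
4. For each of the $d$ digits of $\omega-1$, take $r$ copies of its tree from Lemma 5. Each vote becomes a new node, called a *gate*. Each leaf is identified with a node from steps 1–3 carrying its function. A gate at distance $t$ from its root is joined to its four inputs with weights $(s+1)a_t,\ sa_t,\ sa_t,\ sa_t$. Parallel edges are allowed in $\mathcal G_0$.
5. The nodes $z_0,z_1$ are joined with weight $rW'$, where $W'$ is the total weight from steps 2–4.

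The nodes of steps 1–3 are *basic*. The tree edges and the unit edges of step 3 are *light*, and all other edges are *heavy*. We take $\Lambda$ to be three times the total light weight. Note that the edge from a gate at distance $t\ge1$ to its parent has weight less than $a_t$.

We now pass to unit weights. Let $\mathcal G_0$ have $n_1$ nodes and total weight $W_0$. Put $B=3W_0+2$ and $P=rd\,n_1B$. Replace each root by a clique of size $n_1B$, each of $z_0,z_1$ by a clique of size $P$, and every other node by a clique of size $B$. Replace each edge of weight $W_e$ by $W_e$ unit edges between the two cliques, keeping all edges distinct. Call the result $\mathcal G_d$.

This graph has at most $4P\le2^{\gamma d}$ nodes, where $\gamma$ depends only on $L$. The clique of $z_0$, the clique of $z_1$ and the union of the root cliques each contain at least a quarter of the nodes. The signal $x_\omega$ gives each node of $\mathcal G_0$, and each member of its clique, the value of its function at $\omega$.

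**Lemma 6.** *For every $\omega\in\Omega$ we have $x_\omega\in\mathcal X(\mathcal G_d,8,L)$, and both clusters of $x_\omega$ are connected.*

*Proof.* Let $X=\{x_\omega=1\}$ and work first in $\mathcal G_0$. Let $\mathcal M$ consist of $z_0,z_1$, the two nodes of step 3 with $j=\omega$, and the ends of the $\omega$-th edge of each path. To prove (2), it suffices to route $LW_e$ units from each end of every boundary edge $e$ to $\mathcal M$, along non-boundary edges and within their capacities. Both ends of every heavy boundary edge already lie in $\mathcal M$.

Process each tree from the root down. A gate at distance $t$ has at most one boundary edge to an input, which creates at most $L(s+1)a_t$ units. The edge to its parent creates or delivers at most $La_t$ units. The edges to agreeing inputs have total capacity at least $3sa_t\ge L(s+2)a_t$, so the gate can pass everything down.

The basic nodes outside $\mathcal M$ now hold at most $L$ times the total light weight, which is less than $\Lambda$. Each of them is connected to $z_0$ or $z_1$ by heavy non-boundary edges. These have capacity at least $\Lambda$, so the routing can be completed.

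In $\mathcal G_d$, sample one node from the clique of each member of $\mathcal M$, and let $S$ be as in (2). If $S$ splits a clique, then $W(\partial S\setminus\partial X)\ge B-1>L\,W(\partial X)$, which gives (2). Otherwise $S$ is a union of unsampled cliques, and (2) is inherited from $\mathcal G_0$. Lemma 4 yields the NCC.

Finally, every gate has an agreeing input, and every basic node with value $b$ is connected to $z_b$ within its cluster. ∎

### C. Proofs of the Lower Bounds

**Lemma 7.** *Suppose $D$ disjoint node blocks of equal size carry independent uniform bits, one bit per block. If an estimate, which may depend on the bits, has at most $e^{D/8}/2$ possible outcomes, then with probability at least $1/2$ it is wrong on at least a quarter of these nodes.*

*Proof.* For a fixed outcome, the error fractions in the blocks are independent, lie in $[0,1]$ and have mean at least $1/2$. By Hoeffding's inequality, their average is below $1/4$ with probability at most $e^{-D/8}$. A union bound finishes the proof. ∎

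*Proof of the lower bounds in Theorem 2.* Suppose that, for a random $\{0,1\}$-valued signal in the class, blocks as in Lemma 7 cover at least a quarter of the graph. Once its internal randomness is fixed, a method reading $n$ binary labels has at most $2^n$ outcomes. If $2^n\le e^{D/8}/2$, its expected error is at least $1/32$. An expected error of at most $1/100$ therefore requires $n+1>D/6$. It also requires $n\ge1$, so $n>D/12$.

On the complete graph with $m$ nodes, $\mathcal M=\mathcal V$ satisfies the NCC for every partition and every $L$. With $D=m$ we obtain $n^*>m/12$ for all $L>1$.

Now let $L<3$, $k=\lfloor m/8\rfloor$ and $d=\lfloor\gamma^{-1}\log_2(N/k)\rfloor$. If $d<3$, then $N/m$ is bounded in terms of $L$ and the previous bound suffices. Otherwise take $k$ copies of $\mathcal G_d$ with independent uniform indices $\omega$. Join consecutive copies by one edge between their $z_0$-cliques and one between their $z_1$-cliques. These are never boundary edges, so summing (2) over the copies shows that $8k\le m$ nodes satisfy the NCC. The root cliques form $D=kd$ blocks. Hence $n^*>kd/12=\Omega(m\log(N/m))$. ∎

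*Proof of Theorem 3(a).* Take $\mathcal G_d$ with $d=\lfloor\gamma^{-1}\log_2N\rfloor\ge12$, and fix $\mathcal U$ with $|\mathcal U|\le e^{d/8}/8$. For a suitable $c>0$ and large $N$, this covers all sets of size at most $N^c$. Let $\hat x$ solve (1) for $x_\omega$ and any $\lambda>0$.

First, $\hat x$ is constant on every clique. Suppose its values on some clique span an interval of length $\rho>0$. Replace them by the point of that interval nearest to the true value. The empirical error does not increase. The total variation decreases by at least $(B-1)\rho-W_0\rho>0$, a contradiction. We may thus regard $\hat x$ as a signal on $\mathcal G_0$.

If $\hat x$ is wrong at $z_0$ or $z_1$, its error is at least $1/4$. Suppose it is right at both. Comparison with the zero signal gives $\lambda rW'\le|\mathcal U|<r$, so $\lambda W'<1$. Then $\hat x$ is also right at every other node whose clique is sampled, since correcting that value would decrease (1). Call these nodes, together with $z_0,z_1$, *pinned*.

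Given its pinned values, $\hat x$ minimizes $\|\hat x\|_{\rm TV}=\int w(\{\hat x>\theta\})\,d\theta$. It therefore takes values in $[0,1]$, and for each $\theta\in[0,1)$ the set $\{\hat x>\theta\}$ is a minimum cut consistent with the pinned values.

The heavy weights are multiples of $\Lambda$, which exceeds the total light weight. So every such cut minimizes the heavy weight that it cuts. This determines it on the basic nodes. An unpinned node of step 3 follows its heavy edge. Each path is cut once, at the lightest edge between the two consecutive pinned nodes with different values.

In a tree without pinned gates, every gate takes the weighted majority value of its inputs. Indeed, the margin of this majority is an odd multiple of $a_t$ and so exceeds the weight of the parent edge. Evaluating the trees in this way defines a vector $y(\omega)\in\{0,1\}^d$ which gives $\hat x$ at the root of every such tree.

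The vector $y(\omega)$ depends only on the labels sampled in basic cliques, and not on $\lambda$ or on the choice of solution. Each basic function changes its value at most twice as $\omega$ runs from $1$ to $r$. Hence $y$ has at most $2|\mathcal U|+1\le e^{d/8}/2$ outcomes. By Lemma 7, for at least half of all $\omega$, it is wrong on at least a quarter of the digits.

At most $|\mathcal U|\le rd/8$ of the $rd$ trees contain a pinned gate. For those $\omega$, every solution for every $\lambda$ is therefore wrong at $z_0$, at $z_1$, or on at least an eighth of the roots. In each case its error is at least $1/32$. Averaging over $\omega$ and over the distribution of $\mathcal U$ proves the claim. ∎

## V. Sampling Strategies and Upper Bounds

Let $\mathcal H_L$ be the family of node sets resolved with parameter $L$ by at most $m$ nodes. For each $X\in\mathcal H_L$, fix such a set $\mathcal M_X$ and list it as a sequence of length $m$, repeating nodes if necessary. We call its nodes the *terminals* of $X$.

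### A. Cells and Anchored Sets

A *cell* of the sets $X_1,\dots,X_k$ consists of all nodes with prescribed values of $X_1[\cdot],\dots,X_k[\cdot]$.

**Lemma 8.** *Let $\mathcal M_j$ resolve $X_j$ with parameter $L_j$, and let $C$ be a nonempty cell which avoids every $\mathcal M_j$. Then $\sum_j1/(L_j+1)\ge1$. In case of equality, each edge of $\partial C$ lies in exactly one $\partial X_j$, and (2) is an equality for $S=C$ and every $X_j$.*

*Proof.* Since $\emptyset\ne C\ne\mathcal V$ and the graph is connected,
$$0<w(C)\le\sum_jW(\partial C\cap\partial X_j)\le w(C)\sum_j\frac1{L_j+1}.$$
Both claims follow. ∎

A nonempty set $\mathcal M$ *anchors* $D\subseteq\mathcal V$ if $w(D\setminus S)\ge w(D)$ for all $S\subseteq D\setminus\mathcal M$. This inequality is equivalent to
$$W(S,\mathcal V\setminus D)\le W(S,D\setminus S).\tag{4}$$
We say that $Y$ lies *between $A$ and $B$ on $\mathcal U$* if no $u\in\mathcal U$ has $A[u]=B[u]\ne Y[u]$.

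**Lemma 9.** *Let $A,B\in\mathcal H_3$.*

*(a) The set $\mathcal M_A\cup\mathcal M_B$ anchors $A\triangle B$.*

*(b) Let $\mathcal U\supseteq\mathcal M_A\cup\mathcal M_B$ resolve $Y$ with parameter $1$, and let $Y$ lie between $A$ and $B$ on $\mathcal U$. Then $\mathcal M_A\cup\mathcal M_B$ anchors $(A\triangle Y)\cup(B\triangle Y)$.*

*(c) If $\mathcal M_p$ anchors $D_p$ for $p=1,2,3$, and $\mathcal M_p\cap D_{p'}=\emptyset$ whenever $p\ne p'$, then $D_1\cap D_2\cap D_3=\emptyset$.*

*Proof.* (a) Let $S\subseteq D=A\triangle B$ avoid the terminals, and put $S^+=S\cap A$ and $S^-=S\cap B$. Add the four instances of (2) given by $A,B$ and $S^+,S^-$. An edge from $S$ to $\mathcal V\setminus D$ lies in exactly one of $\partial A,\partial B$, and an edge from $S^+$ to $S^-$ lies in both. Hence
$$W(S,\mathcal V\setminus D)+4W(S^+,S^-)\le\tfrac12\big(w(S^+)+w(S^-)\big)=\tfrac12w(S)+W(S^+,S^-),$$
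which implies (4).

(b) Put $D=(A\triangle Y)\cup(B\triangle Y)$, $D_0=A\triangle B$ and $O=D\setminus D_0$. The set $O$ consists of the two cells on which $A=B\ne Y$, and both avoid $\mathcal U$. Since $\frac14+\frac14+\frac12=1$, Lemma 8 shows that an edge leaving either cell lies in exactly one of $\partial A,\partial B,\partial Y$. So no edge joins the two cells, and every edge from $O$ to $\mathcal V\setminus D$ lies in $\partial Y$. Applying (2) for $Y$ in each cell gives (4) for all $S\subseteq O$.

For a general $S\subseteq D$ avoiding $\mathcal M_A\cup\mathcal M_B$, submodularity and (a) now give
$$w(D\setminus S)+w(D_0)\ge w\big(D\setminus(S\cap O)\big)+w(D_0\setminus S)\ge w(D)+w(D_0).$$

(c) Let $\kappa(i)$ count the sets $D_p$ containing $i$, and put $S_p=\{i\in D_p:\kappa(i)\ge2\}$. This set avoids $\mathcal M_p$, so (4) gives
$$\sum_pW(S_p,\mathcal V\setminus D_p)\le\sum_pW(S_p,D_p\setminus S_p).\tag{5}$$
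Consider an edge $\{i,j\}$ with $\kappa(i)\ge\kappa(j)$. If $\kappa(i)\le1$, it appears on neither side. Otherwise it appears at least $\kappa(i)-\kappa(j)$ times on the left. It appears at most once on the right, and only if $\kappa(j)=1$.

Thus every edge appears at least as often on the left as on the right, and strictly more often if $\kappa(i)=3>\kappa(j)$. By (5), no edge leaves $\{\kappa=3\}$. This set misses $\mathcal M_1$, so by connectivity it is empty. ∎

### B. Uniform Sampling

A node set $T$ is *shattered* by a family if each subset of $T$ equals $T\cap X$ for some member $X$. The VC dimension is the largest size of a shattered set. The next proof combines Lemma 9 with the counting argument for complete tripartite hypergraphs that goes back to Erdős [15].

**Lemma 10.** *The VC dimension of $\mathcal H_L$ is at most $219\,m$ for $L\ge3$. It is at most $m\log_2(2eN/m)$ for $L>1$ and $N\ge\max\{m,|\mathcal V|\}$.*

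*Proof.* For the first claim it suffices to treat $\mathcal H_3$. Let $T$ be shattered, and fix one member of $\mathcal H_3$ for each subset of $T$. Draw $X_p,X'_p$, for $p=1,2,3$, independently and uniformly from these members.

The *type* of a triple $(Z_1,Z_2,Z_3)$ records the values of each set at the listed terminals of the other two. There are at most $2^{6m}$ types. If a type has probability $\pi$, three applications of the Cauchy–Schwarz inequality show that all eight triples in $\prod_p\{X_p,X_p'\}$ have this type with probability at least $\pi^8$. By convexity, the eight triples share a type with probability at least $(2^{6m})^{-7}$.

In that event, $D_p=X_p\triangle X'_p$ contains no terminal of the other two pairs. Lemma 9(a) and (c) give $D_1\cap D_2\cap D_3=\emptyset$. On the other hand, the sets $D_p\cap T$ are independent uniform subsets of $T$. Therefore
$$2^{-42m}\le(7/8)^{|T|},$$
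which gives $|T|\le219\,m$.

For $L>1$, two sets which are resolved by the same $\mathcal M$ and agree on $\mathcal M$ are equal, by Lemma 8. Hence $|\mathcal H_L|\le\sum_{j\le m}\binom Nj2^j\le(2eN/m)^m$, which proves the second claim. ∎

*Proof of the upper bounds in Theorem 2.* We use the one-inclusion rule of Haussler, Littlestone and Warmuth [16]. For a family of VC dimension $v$, it predicts the value of an unknown member at a random point, from $n$ independent labeled points with the same distribution, with error probability at most $v/(n+1)$. We extend it to clustered signals by output coding [17].

For each subset $J$ of the values of $x$, the set $X_J=\{i:x[i]\in J\}$ lies in $\mathcal H_L$ by Lemma 4. Let $h_J$ be its prediction from $n$ uniformly random nodes. It depends only on which observed values belong to $J$. At node $i$, give each observed value $a$ a score, namely the fraction of sets $J$ of observed values with $h_J[i]=\mathbf 1\{a\in J\}$. Output a value with the highest score.

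Let $\eta(i)$ be the fraction of all $J$ with $h_J[i]\ne X_J[i]$. If the value $x[i]$ was not observed, then $\eta(i)=1/2$. If $\eta(i)<1/4$, then $x[i]$ was observed and scores more than $3/4$, while every other value scores at most $1/2+\eta(i)<3/4$. By Markov's inequality, the expected error is at most $4v/(n+1)$. Lemma 10 completes the proof. ∎

### C. Sampling for the Network Lasso

Order $\mathcal H_3$ arbitrarily. The *color* of a pair $X<Z$ records the values of $Z$ at the listed terminals of $X$ and the values of $X$ at those of $Z$. There are at most $q=4^m$ colors. A subfamily is *monochromatic* if all its pairs have the same color. In such a family, a terminal of $X$ has one common value in all members above $X$, and one common value in all members below $X$.

**Lemma 11.** *If $A<X_1<X_2<X_3<B$ is monochromatic, then no node $u$ has $A[u]=B[u]\ne X_1[u]=X_2[u]=X_3[u]$.*

*Proof.* Suppose $u$ is such a node. For $j<l$, let $C_{jl}$ be the cell of $A,X_j,X_l,B$ containing $u$. At a terminal of $A$ or $X_j$, the sets $X_l$ and $B$ agree. At a terminal of $X_l$ or $B$, the sets $A$ and $X_j$ agree. So $C_{jl}$ contains no terminal of its four sets, and the equality case of Lemma 8 applies.

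The cell $C$ of all five sets containing $u$ is the intersection of any two of the $C_{jl}$. Let $Z$ be one of the five sets. Consider the function $w(S)-4W(\partial S\cap\partial Z)$ on the sets $S$ which avoid $\mathcal M_Z$ and lie on the same side of $Z$ as $u$. It is nonnegative by (2), and submodular because its second term is additive. It vanishes on two of the $C_{jl}$, and hence on their intersection $C$. Thus each of the five boundaries contains exactly a quarter of the weight of $\partial C$.

No edge of $\partial C$ lies in two of the five boundaries, since it would then violate the equality case for some $C_{jl}$. So $\frac54w(C)\le w(C)$, contradicting $w(C)>0$. ∎

Fix $0<\delta<1$ and let $\mathcal A\subseteq\mathcal H_3$. A pair $(A,B)$ from $\mathcal A$ is *narrow* if $|A\triangle Y|\le\delta|\mathcal V|$ for all $\mathcal U,Y$ such that

- $\mathcal U$ contains the terminals of all members of $\mathcal A$,
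- $\mathcal U$ resolves $Y$ with parameter $1$,
- $Y$ lies between $A$ and $B$ on $\mathcal U$.

Every pair $(A,A)$ is narrow, since Lemma 8 then forces $Y=A$. The family $\mathcal A$ *covers* $X$ if it has a narrow pair $(A,B)$ such that either $A=X=B$, or $A<X<B$ is monochromatic.

**Lemma 12.** *There is $t=t(m,\delta)$ such that, for every probability measure on $\mathcal H_3$, some family of at most $t$ sets from its support covers all sets except for measure at most $\delta/(q+1)$.*

*Proof.* Let $h=\lceil3/\delta\rceil$. By Ramsey's theorem there is $R=R(m,\delta)$ such that any $R$ distinct members of $\mathcal H_3$ include a monochromatic family of size $3h$. We claim that, in any finite sequence from $\mathcal H_3$, fewer than $R$ entries fail to be covered by the remaining entries.

A repeated entry is covered by its copy, so the uncovered entries are distinct. If there were $R$ of them, they would include a monochromatic family
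$$A_1<X_1<B_1<A_2<X_2<B_2<\dots<A_h<X_h<B_h.$$
Since $X_j$ is not covered, $(A_j,B_j)$ is not narrow for the remaining entries. Let $\mathcal U_j,Y_j$ witness this, and put $D_j=(A_j\triangle Y_j)\cup(B_j\triangle Y_j)$. Then $|D_j|>\delta|\mathcal V|$, and the terminals of $A_j,B_j$ anchor $D_j$ by Lemma 9(b).

Let $u$ be a terminal of $A_l$ or $B_l$ with $l\ne j$. Monochromaticity gives $A_j[u]=B_j[u]$. Since $u\in\mathcal U_j$, the set $Y_j$ has the same value at $u$, so $u\notin D_j$. By Lemma 9(c), no node lies in three of the $D_j$. Hence $\sum_j|D_j|\le2|\mathcal V|$, contradicting $h\delta\ge3$. This proves the claim.

Now draw $t+1$ independent sets from the measure. By symmetry, the first $t$ fail to cover the last with probability at most $R/(t+1)$. Take $t=\lceil R(q+1)/\delta\rceil$ and fix a good outcome of the first $t$ draws. ∎

For nonempty $\mathcal U$, let $\ell(X,\mathcal U)$ be the maximum of $|X\triangle Y|/|\mathcal V|$ over all $Y$ which agree with $X$ on $\mathcal U$ and are resolved by $\mathcal U$ with parameter $1$. A sample added for the benefit of one set can spoil the guarantee for another. The next proof uses Lemma 11 to show that this happens to each set at most $q$ times.

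**Lemma 13.** *There is a distribution of nonempty sets $\mathcal U$, of size bounded in terms of $m$ and $\delta$ alone, such that $\mathbb E_{\mathcal U}\,\ell(X,\mathcal U)\le4\delta$ for every $X\in\mathcal H_3$.*

*Proof.* By the minimax theorem for finite games, it suffices to find, for each probability measure $\mu$ on $\mathcal H_3$, one $\mathcal U$ of bounded size with $\mathbb E_{X\sim\mu}\,\ell(X,\mathcal U)\le4\delta$. We ignore sets of measure zero.

Haussler [18] proved that a family of VC dimension $v$ whose members differ pairwise in at least $\eta|\mathcal V|$ nodes has at most $e(v+1)(2e/\eta)^v$ members. Apply this with $\eta=\delta/2$ to a maximal such subfamily of $\mathcal H_3$. By Lemma 10, we can partition $\mathcal H_3$ into a number of *groups* bounded in terms of $m,\delta$, so that two members of a group differ in at most $\delta|\mathcal V|$ nodes.

Start with these groups and $\mathcal U=\emptyset$, and perform $\lceil q/\delta\rceil$ rounds of two steps.

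1. For each new group, apply Lemma 12 to $\mu$ conditioned on the group. Add the terminals of the resulting family to $\mathcal U$. Assign each covered member of the group to a pair that covers it, and discard the other members.
2. Call a currently assigned set $X$ *violated* if it does not lie between the sets of its pair $(A,B)$ on $\mathcal U$. For each violated set, choose a witnessing node $u\in\mathcal U$ and cancel the assignment. The violated sets with the same group, pair and witness form a new group.

A new group is contained in its old group. The old group contains a monochromatic triple $A<X<B$, since a set with $A=X=B$ is never violated. By Lemma 11, the new group contains no monochromatic triple of that color. So the number of colors with a monochromatic triple strictly decreases. Each set is therefore violated at most $q$ times and belongs to at most $q+1$ groups.

It follows that the discarded sets have total measure at most $\delta$, and that in some round the violated sets have measure at most $\delta$. Take the set $\mathcal U$ of that round. Every other $X$ lies between the sets of its narrow pair $(A,B)$ on $\mathcal U$, and so does every $Y$ in the definition of $\ell(X,\mathcal U)$. Since $X$ and $A$ come from the same initial group,
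$$|X\triangle Y|\le|X\triangle A|+|A\triangle Y|\le2\delta|\mathcal V|.$$
Thus $\mathbb E_{X\sim\mu}\,\ell(X,\mathcal U)\le4\delta$.

If $g$ groups have been processed so far, then $|\mathcal U|\le gtm$, and step 2 creates at most $gt^2\cdot gtm$ groups. Hence $|\mathcal U|$ is bounded in terms of $m$ and $\delta$. ∎

*Proof of Theorem 3(b).* Draw $\mathcal U$ as in Lemma 13 with $\delta=\min\{\varepsilon,1\}/(8m+8)$, and let $\hat x$ solve (1). Since $\lambda d_{\max}<1$, correcting a wrong value at a sampled node would decrease (1). So $\hat x=x$ on $\mathcal U$.

For $\theta\in\mathbb R$, the sets $Y_\theta=\{\hat x>\theta\}$ and $X_\theta=\{x>\theta\}$ agree on $\mathcal U$. Let $S\subseteq Y_\theta\setminus\mathcal U$, and lower $\hat x$ on $S$ by a small $\tau>0$. The absolute difference across each edge of $\partial S\cap\partial Y_\theta$ shrinks by $\tau$. Across each other edge of $\partial S$ it grows by at most $\tau$. Optimality gives $W(\partial S\cap\partial Y_\theta)\le w(S)/2$. Raising $\hat x$ gives the same bound for $S$ outside $Y_\theta\cup\mathcal U$. Thus $\mathcal U$ resolves $Y_\theta$ with parameter $1$.

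By Lemma 4, there are at most $m+1$ different sets $X_\theta$, and all lie in $\mathcal H_3$. For each such set $X$, the corresponding sets $Y_\theta$ form a finite chain. The union of the sets $X\triangle Y_\theta$ is covered by those for the two ends of the chain, so it has at most $2\ell(X,\mathcal U)|\mathcal V|$ nodes.

Every node with $\hat x[i]\ne x[i]$ lies in some $X_\theta\triangle Y_\theta$. Hence every solution has error at most $2\sum_X\ell(X,\mathcal U)$. The expectation of this bound is at most $8\delta(m+1)\le\varepsilon$. ∎

## VI. Conclusions

When the clusters are known, every NCC parameter $L>1$ gives exact recovery from noiseless labels. When they are unknown, a label budget independent of the graph suffices for small expected error exactly when $L\ge3$. For $1<L<3$, the best learning method pays a factor of order $\log(N/m)$ in the worst case, and the network Lasso with a sampling set drawn in advance pays a polynomial factor.

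We do not claim that the estimator of Theorem 2 or the sampling distribution of Theorem 3(b) can be computed in polynomial time. The bound on $n_0(m,\varepsilon)$ given by our proof is very large, and its true order remains open. So does the best exponent in Theorem 3(a).
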